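# The Price of Aggregation: Sharp Exponents and a Half-Weight Threshold for Federated RLHF

Claude

*Autonomous unpublished manuscript*

**Abstract.** In federated reinforcement learning with human feedback (RLHF), clients fine-tune a policy on private feedback and a server merges the results. We ask which merging rule is best. We consider all rules that combine action distributions state by state, and measure their worst-case gap to centralized RLHF over all response lengths. Let $\kappa$ be the range of the weighted feedback in units of the KL coefficient. Discarding the feedback costs at most $\kappa$. Yet with $K\ge3$ fully trained clients, every rule that treats them symmetrically can lose $\exp\big(((1-\frac1K)(1-\frac2K)-o(1))\kappa\big)$, and this exponent is optimal. Among rules that are accurate under weak feedback, the optimal exponent is $1-\frac2K$. It is attained by averaging cube roots of probabilities, and not by FedAvg or the median. With unequal client weights, the best such rule has a linear, quadratic or exponential gap according as the largest weight is above, equal to or below one half.

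## 1 Introduction

RLHF adapts a language model by maximizing a reward derived from human judgments, subject to a KL penalty toward a reference model [18]. When the judgments are private, training can be moved to the people who hold them. In the FedRLHF framework of Fan et al. [5], each client adds its own feedback, with weight $\lambda$, to an intrinsic reward. It trains locally and sends the resulting model to a server.

Merging the models has a cost. Under a Polyak–Łojasiewicz condition and a restricted step size, Fan et al. state an error floor proportional to $\lambda$. They analyze plain averaging (FedAvg) and name weighted averages and medians as substitutes. This raises a question: **which aggregation rule best preserves what the clients have learned, and can any rule keep the cost linear in $\lambda$?**

The difficulty is that a rule sees one decision at a time, while feedback concerns a whole response. Bounded feedback limits the KL divergence between any two clients' policies, so one might expect it to keep the merged policy similarly close to them. We show that clients can take turns being outvoted. The merged policy then stays for exponentially many steps in a region that every client's own policy leaves quickly.

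Our contributions are the following.

- We determine the exact worst-case exponent for symmetric rules, and for rules that are accurate under weak feedback, with explicit matching rules (Section 4).
- We prove that the gap changes from exponential to linear as one client's weight passes one half. We extend the analysis to multiple rounds with finitely many local steps (Section 5).
- We show that FedAvg and the median have suboptimal exponents (Section 6).

## 2 Background & Related Work

**Federated Reinforcement Learning** usually merges models by averaging [12], with medians as a robust alternative [16]. Labbi et al. [10] prove that federated softmax policy gradient converges up to an error controlled by client heterogeneity. Zhu et al. [17] remove the bias caused by heterogeneous rewards by correcting the local updates. These works analyze particular algorithms. We keep local training uncorrected and optimize over the server's rule.

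**Policy Composition and Ensembling** is the closest line of work. Haarnoja et al. [6] bound the loss from averaging soft Q-functions in terms of accumulated Rényi divergences. Hunt et al. [9] find the exact correction, which requires a backward recursion over states. Chan et al. [3] study power means of language models, show that token-level and sequence-level ensembles differ, and sample the latter by sequential Monte Carlo. Hamidieh et al. [8] measure this difference for combinations of RL-trained policies. Classical opinion pooling has impossibility theorems for rules required to satisfy axioms exactly [4].

**Novelty of Our Approach.** The mismatch between local and global normalization is known. To our knowledge, earlier work gives neither lower bounds on it over all symmetric statewise rules nor rules that match such bounds. Our proofs use exponential drift arguments in the style of Hajek [7] and the telescoping argument of mirror descent [1]. Our rules are built from power means and the generalized logarithmic means of Stolarsky [15]. The power $1/3$ also appears in Lin's comparison of power means with the logarithmic mean [11].

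## 3 Problem Formulation

There are $K\ge2$ clients with weights $w_1\ge\dots\ge w_K>0$ summing to one. The objective of [5] has equal weights $1/K$.

We model text generation by a finite rooted tree. Internal nodes $s$ are states, edges $a$ are actions, $sa$ is the resulting child, and leaves $y$ are responses. A policy assigns a strictly positive action distribution to each state. We identify it with its distribution on leaves.

### 3.1 Incorporating Human Feedback

Client $k$ has reward and objective
$$R_k=R^0+\lambda H_k,\qquad J_k(\pi)=\mathbb E_{y\sim\pi}R_k(y)-\beta\,\mathrm{KL}(\pi\|\pi_{\rm ref}),$$
where $\beta>0$ and $|H_k(y)|\le H_{\max}$. The intrinsic reward $R^0$ and reference policy $\pi_{\rm ref}$ are arbitrary. The client's optimal policy is $\pi_k\propto\pi_{\rm ref}e^{R_k/\beta}$ [13]. We call
$$\kappa=2\lambda H_{\max}/\beta$$
the *strength* of the instance.

### 3.2 Global Objective

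Centralized RLHF maximizes $J=\sum_kw_kJ_k$. Its solution $\pi^*$ satisfies
$$\pi^*(y)\propto\prod_k\pi_k(y)^{w_k},\qquad J(\pi^*)-J(\pi)=\beta\,\mathrm{KL}(\pi\|\pi^*).$$
As a benchmark, the policy proportional to $\pi_{\rm ref}e^{R^0/\beta}$ uses no feedback. Its gap is at most $\beta\min(\kappa,\kappa^2/8)$, where the second bound is Hoeffding's lemma.

### 3.3 FedRLHF with a General Aggregation Rule

A *profile* $p=(p_1,\dots,p_K)$ is a tuple of strictly positive distributions on a finite action set. A *rule* $\Phi$ maps each profile to a strictly positive distribution on that set. We assume no continuity.

> **Algorithm 1.** Set $\pi^{(0)}=\pi_{\rm ref}$. In round $t=0,1,\dots$:
> 1. Each client $k$ starts from $q=\pi^{(t)}$ and applies $q\leftarrow\arg\max_{q'}\{J_k(q')-\eta^{-1}\mathrm{KL}(q'\|q)\}$ a total of $\tau$ times, obtaining $q_k$.
> 2. At every state, the server sets $\pi^{(t+1)}(\cdot|s)=\Phi\big(q_1(\cdot|s),\dots,q_K(\cdot|s)\big)$.

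*Local RLHF (line 1).* Solving the proximal steps gives, on leaves,
$$q_k\propto(\pi^{(t)})^{1-\alpha}\pi_k^{\alpha},\qquad\alpha=1-(1+\eta\beta)^{-\tau}.\tag{1}$$
Until Section 5.2 we take $\alpha=1$, which describes any local optimizer run to its optimum. Every round then returns the same policy $\pi^\Phi$. The *worst-case gap* is
$$\mathcal L_\Phi(\kappa)=\sup\ \mathrm{KL}(\pi^\Phi\|\pi^*),$$
taken over all instances of strength $\kappa$ on all finite trees.

*Aggregation (line 2).* Write $p(a)=(p_k(a))_k$. For a positive vector $x$, let $A(x)=\sum_kw_kx_k$ and $G(x)=\prod_kx_k^{w_k}$. With tabular softmax parameters, FedAvg is the rule $\Phi(p)(a)\propto G(p(a))$.

Put $\ell_q(z)=(e^{qz}-1)/q$ and $\ell_0(z)=z$. We introduce three rules of the form $\Phi(p)(a)=M(a)/Z$, where $Z=\sum_aM(a)$. Below, $x=p(a)$, and quotients are extended by continuity.

- The **cube-root rule**, for equal weights, uses $M=\big(\frac1K\sum_kx_k^{1/3}\big)^3$.
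- The **range rule**, for equal weights and $q\in(0,1)$, uses $M=qG(x)^q\dfrac{x_{\max}-x_{\min}}{x_{\max}^q-x_{\min}^q}$.
- The **leader rule** forms the distribution $g\propto\prod_{k\ge2}p_k^{w_k/(1-w_1)}$ and uses $M=\dfrac{p_1(a)-g(a)}{\ell_{1-2w_1}(\log(p_1(a)/g(a)))}$.

For two equally weighted clients, the leader rule is the logarithmic mean.

*Scope.* The restriction to statewise rules matters, since a server that can run a backward recursion over the whole tree can recover $\pi^*$.

## 4 Aggregation Results

Proofs for this section are in Appendices A and B. Asymptotic statements hold for fixed $K$, weights and rule.

### 4.1 Assumptions

Each general lower bound uses only one of the following assumptions.

**Assumption 1 (Anonymity).** Permuting the clients in a profile does not change $\Phi(p)$.

**Assumption 2 (Consistency).** $\mathcal L_\Phi(\kappa)=o(\kappa^2)$ as $\kappa\to0$.

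*Remark.* Anonymity is forced if the server receives shuffled models, or only a secure sum [2] of identically encoded models. Consistency asks that, under weak feedback, the rule improve on the order of error incurred by using no feedback.

### 4.2 Optimal Exponents

Let $\operatorname{osc}Y=\max_kY_k-\min_kY_k$, and define
$$P(\pi)=\sum_kw_k\mathrm{KL}(\pi\|\pi_k),\qquad c(p)=\sum_kw_k\mathrm{KL}(\Phi(p)\|p_k).$$
The quantity $P$ is a response-level version of the personalization score of [5], with the KL arguments reversed. By the chain rule, $P(\pi^\Phi)$ is the expected sum of $c$ over the states that $\pi^\Phi$ visits. By Jensen's inequality, $c(p)\ge-\log\sum_aG(p(a))$, which is positive unless all $p_k$ coincide.

**Lemma 4.1 (Feedback Budget).** *Policies $\pi_1,\dots,\pi_K$ are the client optima of an instance of strength $\kappa$ if and only if some assignment of vectors $Y(s)\in\mathbb R^K$ to the nodes satisfies*
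$$Y_k(sa)=Y_k(s)+\log\pi_k(a|s),\qquad\operatorname{osc}Y\le\kappa\ \text{ at every node}.$$
*In that case $\operatorname{osc}_k\log\pi_k(a|s)\le2\kappa$, and every policy $\pi$ satisfies*
$$\mathrm{KL}(\pi\|\pi^*)=P(\pi)+\log\sum_y\prod_k\pi_k(y)^{w_k}\ \in\ [P(\pi)-2\kappa,\ P(\pi)].\tag{2}$$

*Remark.* A hard instance is therefore a way to keep the clients disagreeing while the random walk $Y$ stays in $\{\operatorname{osc}Y\le\kappa\}$. The next two lemmas bound how long this can last.

**Lemma 4.2 (Trapping).** *Let $\nu>0$. Suppose that for each nonzero $\xi\in\mathbb R^K$ with $\sum_k\xi_k=0$ and $\|\xi\|_1\le2\nu$, some two-action profile satisfies*
$$\Gamma_p(\xi):=\sum_a\Phi(p)(a)\prod_kp_k(a)^{\xi_k}<1.$$
*Then $\mathcal L_\Phi(\kappa)=\Omega(e^{\nu\kappa})$. On the instances that show this, the expected response length is $\Omega(e^{\nu\kappa})$ under $\pi^\Phi$ and $O(\kappa)$ under every $\pi_k$.*

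**Lemma 4.3 (Escape).** *Take equal weights, $q,\varepsilon>0$, and a rule $\Phi(p)(a)\propto M(p(a))$. Suppose that for all $i$ and all positive $x$ with $\operatorname{osc}\log x\le2\kappa$,*
$$M\,\ell_q\Big(\log\frac{x_i}G\Big)-x_i+A\ \ge\ \varepsilon\Big(M\log\frac MG-M+A\Big),\tag{3}$$
*where $M,G,A$ are evaluated at $x$. Then $\mathcal L_\Phi(\kappa)\le e^{q(1-1/K)\kappa}/(q\varepsilon)$.*

**Lemma 4.4 (Weak Feedback).** *FedAvg, the cube-root rule and the leader rule are consistent. They also satisfy*
$$\Phi(p)(a)\ge G(p(a))\quad\text{for all }p,a.\tag{4}$$

Define the *exponent* of a rule as $E(\Phi)=\liminf_{\kappa\to\infty}\kappa^{-1}\log\mathcal L_\Phi(\kappa)$.

**Theorem 4.1 (Price of Anonymity).** *For $K\ge3$ equally weighted clients,*
$$\inf_{\Phi\text{ anonymous}}E(\Phi)=\Big(1-\frac1K\Big)\Big(1-\frac2K\Big).$$
*For each $q\in(1-2/K,1)$, the range rule has $\mathcal L_\Phi(\kappa)=O(e^{q(1-1/K)\kappa})$.*

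**Theorem 4.2 (Optimality of the Cube-Root Rule).** *For $K\ge3$ equally weighted clients,*
$$\min_{\Phi\text{ consistent}}E(\Phi)=1-\frac2K.$$
*The cube-root rule attains the minimum, with $\mathcal L_\Phi(\kappa)=O(\kappa^2e^{(1-2/K)\kappa})$.*

These theorems have three consequences.

1. **Feedback can hurt.** Every anonymous rule can be exponentially worse than using no feedback, even with two actions and exact local training.
2. **More clients do not help.** Both optimal exponents increase to $1$ with $K$.
3. **The best consistent exponent needs only a sum.** Clients can submit cube roots of their probabilities to secure aggregation. The rule does not depend on $\lambda$, $\beta$ or the response length.

## 5 Weight-Performance Trade-off Analysis

We now allow unequal weights, such as weights proportional to data sizes, and then finite local training. Proofs are in Appendix C.

### 5.1 The Half-Weight Threshold

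**Theorem 5.1 (Half-Weight Threshold).** *Let $w=w_1$ be the largest weight. The following bounds on $\mathcal L_\Phi(\kappa)$ hold, with asymptotics as $\kappa\to\infty$.*

| Largest weight | Every consistent rule: at least | Leader rule: at most |
|---|---|---|
| $w>1/2$ | $\big(\frac{2w(1-w)}{2w-1}-o(1)\big)\kappa$ | $\frac{2w(1-w)}{2w-1}\kappa$ |
| $w=1/2$ | $\kappa^2/8-2\kappa$ | $\kappa^2/2+\kappa$ |
| $w<1/2$ | $e^{(1-2w-o(1))\kappa}$ | $O(e^{2(1-2w)\kappa})$ |

*For two equally weighted clients, the lower bound also holds for every anonymous rule, and the upper bound improves to $\kappa^2/8$.*

To interpret the threshold, suppose client $i$ dissents slightly while all the others agree. If $w_i<1/2$, the merged distribution is farther from client $i$ than from the rest, so $Y_i$ drifts down relative to the other coordinates. When this holds for every client, the instance can push back whichever coordinate is ahead. A client with more than half the weight cannot be pushed back in this way.

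### 5.2 Impact of Local Steps

**Theorem 5.2 (Finite Local Training).** *Run Algorithm 1 with $\alpha\in(0,1]$ as in (1).*

*(a) For every rule and every $L<\mathcal L_\Phi(\alpha\kappa)$, some instance of strength $\kappa$ has $J(\pi^*)-J(\pi^{(t)})\ge\beta L/\alpha$ in every round.*

*(b) If the rule satisfies (4), then on every instance of strength $\kappa$,*
$$\frac1T\sum_{t=1}^T\big(J(\pi^*)-J(\pi^{(t)})\big)\le\frac{\beta(1-\alpha)}{\alpha T}\mathrm{KL}(\pi^*\|\pi_{\rm ref})+\frac\beta\alpha\mathcal L_\Phi(\alpha\kappa)+4\lambda H_{\max}.$$

1. **More rounds do not remove the gap.** For rules satisfying (4), the worst-case floor is $\beta\mathcal L_\Phi(\alpha\kappa)/\alpha$, up to an additive $4\lambda H_{\max}$.
2. **A linear floor requires short local training.** With $x=\alpha\kappa$, this expression equals $2\lambda H_{\max}\mathcal L_\Phi(x)/x$. For $K\ge3$ equally weighted clients, a fixed anonymous or consistent rule can therefore guarantee a floor of $O(\lambda H_{\max})$ only if $x$ stays bounded. For the cube-root rule, bounded $x$ suffices. Note that $x\le2\eta\tau\lambda H_{\max}$.

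## 6 Comparison with Standard Rules

**Proposition 6.1.** *FedAvg has $E(\Phi)\ge1-w_1$. For $K\ge3$, any rule that returns the common distribution whenever $K-1$ clients agree has $E(\Phi)\ge1$. This includes the coordinatewise median of centered logits.*

Thus weighted FedAvg has an exponential gap even when the leader rule has a linear one. For equal weights, the exponents compare as follows.

| Rule | $K=3$ | $K=5$ | $K=10$ |
|---|---|---|---|
| Median (lower bound) | $1$ | $1$ | $1$ |
| FedAvg (lower bound) | $2/3$ | $0.8$ | $0.9$ |
| Cube-root rule (exact) | $1/3$ | $0.6$ | $0.8$ |
| Anonymous rules (exact infimum) | $2/9$ | $0.48$ | $0.72$ |

## 7 Conclusion and Future Work

After full local training, a consistent statewise server can avoid an exponential gap exactly when one client holds at least half the weight. For equal weights we found the optimal exponents and explicit rules that match them.

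For unequal weights below one half, the optimal exponent is determined here only within a factor of two. Our upper bounds assume tabular policies, shared deterministic transitions and exact local updates, and we report no experiments. Extensions to stochastic environments and to merging neural network weights remain open.

## A Proofs of Useful Lemmas

Unmarked expectations are under $\pi^\Phi$, conditioned on the current state when they concern one step. We write
$$\phi(t)=t-1-\log t,\qquad\Sigma(z)=\frac{\sinh z}{z},\qquad\tilde Y_k=Y_k-\sum_jw_jY_j.$$
Action $a$ changes $\tilde Y_k$ by $z_k=\log(p_k(a)/G(p(a)))$.

### A.1 Lemma 4.1 (Feedback Budget)

Given an instance, set
$$Y_k(s)=\log\sum_{y\text{ at or below }s}\pi_{\rm ref}(y)e^{R_k(y)/\beta}.$$
This satisfies the recursion, and $|R_k-R_j|\le\beta\kappa$ gives the oscillation bound.

Conversely, given $Y$, let $m(y)$ be the midpoint of $\min_kY_k(y)$ and $\max_kY_k(y)$. Choose $\pi_{\rm ref}\propto e^m$, $R^0=0$ and $\lambda H_k=\beta(Y_k-m)$. Then $|\lambda H_k|\le\beta\kappa/2$, and client $k$'s optimum is proportional to $e^{Y_k(y)}$, so it equals $\pi_k$.

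Each difference $Y_k-Y_j$ stays in $[-\kappa,\kappa]$. Hence log-ratios between clients are at most $2\kappa$, both for actions and for responses. The equality in (2) follows from the formula for $\pi^*$. The sum there is at most $1$ by AM–GM, and at least $e^{-2\kappa}$ because $\pi_k\ge e^{-2\kappa}\pi_1$. ∎

### A.2 Lemma 4.2 (Trapping)

**Step 1: Finitely many profiles.** The set
$$\Xi=\Big\{\xi:\sum_k\xi_k=0,\ \frac{\nu}{2K}\le\|\xi\|_1\le2\nu\Big\}$$
is compact, and each $\Gamma_p$ is continuous in $\xi$. So there are a finite family $\mathcal F$ and $\delta>0$ with $\min_{p\in\mathcal F}\Gamma_p(\xi)\le e^{-\delta}$ on $\Xi$. Unanimous profiles have $\Gamma_p=1$ on $\Xi$ and can be discarded, so $c\ge c_0>0$ on $\mathcal F$. Let $b$ bound every $|\log p_k(a)|$ in this family.

**Step 2: A potential.** Put $r=\nu b^2/\delta$ and
$$U(Y)=\nu r\Big(\log\sum_ke^{Y_k/r}+\log\sum_ke^{-Y_k/r}\Big).$$
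Then $\nu\operatorname{osc}Y\le U(Y)\le\nu\operatorname{osc}Y+2\nu r\log K$. Also $\nabla U=\nu(\sigma^+-\sigma^-)$, where $\sigma^\pm=\operatorname{softmax}(\pm Y/r)$.

Suppose $\operatorname{osc}Y\ge r$, and let $i,j$ index the largest and smallest coordinates. Then $\sigma_i^+-\sigma_j^+\ge(1-e^{-1})/K$ and $\sigma_j^-\ge\sigma_i^-$. It follows that $\nabla U(Y)\in\Xi$.

The second derivative of $U$ in direction $v$ is $(\nu/r)(\operatorname{Var}_{\sigma^+}v+\operatorname{Var}_{\sigma^-}v)$. Hence, for $\|v\|_\infty\le b$,
$$U(Y+v)\le U(Y)+\nabla U(Y)\cdot v+\delta.\tag{5}$$

**Step 3: The instance.** Let $\kappa>2b$ and grow a binary tree from $Y=0$. Make a node a leaf if $\operatorname{osc}Y>\kappa-2b$ or its depth is $n=\lceil e^{\nu\kappa}\rceil$. At any other node, choose the clients' profile as follows.

- If $\operatorname{osc}Y\ge r$, choose $p\in\mathcal F$ with $\Gamma_p(\nabla U(Y))\le e^{-\delta}$. By (5), $e^U$ does not increase in expectation.
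- Otherwise choose any $p\in\mathcal F$. At both children, $e^U\le C:=e^{\nu(r+2b+2r\log K)}$.

Every node has $\operatorname{osc}Y\le\kappa$, so Lemma 4.1 yields an instance of strength $\kappa$. If $N$ is the response length, summing the drift gives
$$\mathbb Ee^{U(Y(y))}\le C(1+\mathbb EN).$$
If the final node has $\operatorname{osc}Y>\kappa-2b$ with probability at least $1/2$, then $1+\mathbb EN\ge e^{\nu(\kappa-2b)}/(2C)$. Otherwise $\mathbb EN\ge n/2$. In both cases $\mathbb EN=\Omega(e^{\nu\kappa})$, and (2) gives $\mathcal L_\Phi(\kappa)\ge c_0\mathbb EN-2\kappa$.

Finally, $\sum_j\mathrm{KL}(p_k\|p_j)\ge c_1>0$ for all $k$ and $p\in\mathcal F$. Therefore $c_1\mathbb E_{\pi_k}N\le\sum_j\mathrm{KL}(\pi_k\|\pi_j)\le2K\kappa$. ∎

### A.3 Lemma 4.3 (Escape)

Fix a state. Since $\sum_aA=1$ and $-\log Z\le1/Z-1$,
$$c(p)=\frac1Z\sum_aM\log\frac MG-\log Z\le\frac1Z\sum_a\Big(M\log\frac MG-M+A\Big).$$
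Sum (3) over actions. The terms $-x_i+A$ sum to zero, leaving $\mathbb Ee^{qz_i}\ge1+q\varepsilon c(p)$ for every $i$.

The function $F=\frac1K\sum_ke^{q\tilde Y_k}$ lies in $[1,e^{q(1-1/K)\kappa}]$. Its expected increase at this state is therefore at least $q\varepsilon c(p)$. Summing along the response gives $q\varepsilon P(\pi^\Phi)\le e^{q(1-1/K)\kappa}$. Now apply (2). ∎

### A.4 Lemma 4.4 (Weak Feedback)

**Step 1: Property (4).** For FedAvg and the cube-root rule, $G\le M\le A$. Hence $Z\le1$ and (4) holds.

For the leader rule, put $w=w_1$, $\mu=1-2w$ and $e^z=p_1(a)/g(a)$. Direct calculation gives
$$\frac M{p_1^wg^{1-w}}=\frac{\Sigma(z/2)}{\Sigma(\mu z/2)}\ge1,\qquad\frac gM=\int_0^1\big(1+u(e^z-1)\big)^{-2w}du.$$
If $w\le1/2$, the inequalities of Jensen and Bernoulli give
$$M/g\le\big((1+e^z)/2\big)^{2w}\le we^z+1-w.$$
The resulting bound $M\le wp_1+(1-w)g$ also holds for $w>1/2$, because $M$ is unchanged by $(p_1,g,w)\mapsto(g,p_1,1-w)$. Thus $Z\le1$. Normalizing $g$ only increases its entries, so $M\ge p_1^wg^{1-w}\ge G$, which proves (4).

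**Step 2: Small total disagreement.** Let $\kappa\le1/16$. Lemma 4.1 gives $p_k\le e^{2\kappa}G$, $g\le e^{4\kappa}G$ and $Z\ge\sum_aG\ge e^{-2\kappa}$. So for all three rules,
$$W_s(a):=\log\frac{\Phi(p)(a)}{G(p(a))}\in[0,6\kappa],\qquad\mathbb EW_s=c(p).$$
We use $t\le2(1-e^{-t})$ on $[0,1]$, $e^t-1-t\le t^2$ on $[-1,1]$, and (4):
$$c(p)\le2\Big(1-\sum_aG\Big)=2\sum_aG\sum_kw_k(e^{z_k}-1-z_k)\le2\,\mathbb E\sum_kw_kz_k^2.$$
Also $\mathbb Ez_k=c(p)-\mathrm{KL}(\Phi(p)\|p_k)$, so $\sum_kw_k|\mathbb Ez_k|\le2c(p)$. As $|\tilde Y_k|\le\kappa$, the expected increase of $\sum_kw_k\tilde Y_k^2$ is at least $(\frac12-4\kappa)c(p)\ge c(p)/4$. From any node, the expected remaining sum of the $W_s$ is therefore at most $4\kappa^2$.

**Step 3: Consistency.** Let $W$ be the sum of the $W_s$ along a response. Expanding the square and conditioning after each step gives $\mathbb EW^2\le(6\kappa+8\kappa^2)\,4\kappa^2$. Since $\pi^*\propto\pi^\Phi e^{-W}$,
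$$\mathrm{KL}(\pi^\Phi\|\pi^*)=\mathbb EW+\log\mathbb Ee^{-W}\le\mathbb E[W+e^{-W}-1]\le\tfrac12\mathbb EW^2=O(\kappa^3).\qquad∎$$

## B Proofs of the Main Theorems for Equal Weights

For $v\in\mathbb R^K$ and small $\epsilon>0$, let $p^v$ be the profile $p_k^v(\pm)=(1\pm\epsilon v_k)/2$. The one-state instance with this profile has strength $O(\epsilon)$, and its optimum is $\pi^*(\pm)=(1\pm\epsilon\sum_kw_kv_k)/2+O(\epsilon^2)$. By Pinsker's inequality, every consistent rule satisfies
$$\Phi(p^v)(\pm)=\tfrac12\Big(1\pm\epsilon\sum_kw_kv_k\Big)+o(\epsilon).\tag{6}$$
This holds for arbitrary weights. Note also that for every $\xi$ in Lemma 4.2, the largest coordinate lies in $(0,\nu]$.

### B.1 Theorem 4.1 (Price of Anonymity)

**Lower bound.** Fix $0<\nu<(K-1)(K-2)/K^2$ and $\xi$ as in Lemma 4.2. Let $\xi_i\ge\xi_j$ be its two largest coordinates, and put $v=e_i-e_j$. Anonymity gives $\Phi(p^v)=\Phi(p^{-v})$. Whatever this distribution is,
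$$\begin{aligned}\Gamma_{p^v}(\xi)+\Gamma_{p^{-v}}(\xi)&=(1+\epsilon)^{\xi_i}(1-\epsilon)^{\xi_j}+(1-\epsilon)^{\xi_i}(1+\epsilon)^{\xi_j}\\&=2+\epsilon^2\big[(\xi_i-\xi_j)^2-\xi_i-\xi_j\big]+O(\epsilon^4).\end{aligned}$$
If $\xi_j\ge0$, the bracket is at most $\xi_i^2-\xi_i<0$. Otherwise $-\xi_i/(K-1)\le\xi_j<0$, and the bracket is at most
$$\frac{K^2}{(K-1)^2}\xi_i^2-\frac{K-2}{K-1}\xi_i<0.$$
For small $\epsilon$, one of the two profiles thus has $\Gamma<1$. Lemma 4.2 gives $E(\Phi)\ge\nu$.

**Upper bound.** The range rule is anonymous, so it suffices to verify (3) with $\varepsilon$ independent of $\kappa$. Put $r=1-2/K$ and $\delta=q-r>0$. Constant vectors $x$ are trivial. Otherwise use homogeneity to set $G=1$, and write $x_{\max}=e^{m+z}$ and $x_{\min}=e^{m-z}$, where $|m|<z$. For $u\in(0,1]$, define
$$\zeta(u)=\frac{e^{u(z-m)}-1}{e^{2uz}-1},\qquad I(u)=\zeta(u)x_{\max}+(1-\zeta(u))x_{\min}.$$
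Then $\zeta(u)x_{\max}^u+(1-\zeta(u))x_{\min}^u=1$. In particular, $I(1)=1$.

The concave function $t\mapsto M(t^q-1)/q-t$ takes the same value at $x_{\min}$ and $x_{\max}$. Averaging with the weights above shows that this value is $-I(q)$. The left side of (3) is therefore at least $A-I(q)$.

**Step 1: $I(r)\le A$.** Apply AM–GM to the other $K-2$ coordinates, and evaluate $I(r)$:
$$A\ge(1-r)e^m\cosh z+re^{-(1-r)m/r},\qquad I(r)=\frac{e^{(1-r)m}\sinh z-e^m\sinh((1-r)z)}{\sinh rz}.$$
Using $\sinh((1-r)z)/\sinh rz=\sinh z\coth rz-\cosh z$, we obtain
$$re^{-(1-r)m}(A-I(r))\ge e^{rm}\Sigma(z)\big(rz\coth rz-r^2z\coth z\big)+r^2e^{-(1-r^2)m/r}-\frac{\Sigma(z)}{\Sigma(rz)}.\tag{7}$$
Recall the expansions [14]
$$z\coth z=1+\sum_{n\ge1}\frac{2z^2}{z^2+n^2\pi^2},\qquad\Sigma(z)=\prod_{n\ge1}\Big(1+\frac{z^2}{n^2\pi^2}\Big).$$
Termwise comparison gives $rz\coth rz-r^2z\coth z\ge1-r^2$ and $\Sigma(rz)\ge\Sigma(z)^{r^2}$. So the right side of (7) is at least
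$$(1-r^2)e^{rm}\Sigma(z)+r^2e^{-(1-r^2)m/r}-\Sigma(z)^{1-r^2}.$$
This is nonnegative by AM–GM with weights $1-r^2$ and $r^2$.

**Step 2: A uniform margin.** The function $\omega(t)=t/(1-e^{-t})$ has derivative in $[1/2,1]$ for $t>0$. Hence
$$-\frac{\zeta'(u)}{\zeta(u)}=\frac{\omega(2uz)-\omega(u(z-m))}u\in\Big[\frac{z+m}2,\ z+m\Big].$$
Thus $\zeta$ decreases, and
$$\zeta(r)-\zeta(q)\ge\tfrac\delta2(z+m)\zeta(q)\ge\tfrac\delta2\big(\zeta(q)-\zeta(1)\big).$$
With Step 1, this gives $A-I(q)\ge\frac\delta2(I(q)-1)$. Therefore $A-I(q)\ge\frac\delta3(A-1)$.

**Step 3: The right side of (3).** By the mean value theorem, $M=t^{1-q}$ for some $t\in[x_{\min},x_{\max}]$. As a function of $t>0$, the ratio $(M\log M-M+1)/\phi(t)$ extends continuously to $t=1$ and tends to zero at $0$ and $\infty$. It is thus bounded by a constant $C_q$. Moreover,
$$\phi(t)\le\max_k\phi(x_k)\le\sum_k\phi(x_k)=K(A-1).$$
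Hence $M\log M-M+A\le(1+KC_q)(A-1)$, and (3) holds with $\varepsilon=\delta/(3+3KC_q)$. Lemma 4.3 gives the stated bound, and letting $q\downarrow r$ gives the infimum. ∎

### B.2 Theorem 4.2 (Optimality of the Cube-Root Rule)

**Lower bound, for arbitrary weights with $w_1<1/2$.** Fix $0<\nu<1-2w_1$, and let $\xi_i$ be the largest coordinate of $\xi$. For a consistent rule, (6) gives
$$\Gamma_{p^{e_i}}(\xi)=\sum_\pm\Phi(p^{e_i})(\pm)(1\pm\epsilon)^{\xi_i}=1+\tfrac12\epsilon^2\xi_i(\xi_i-1+2w_i)+o(\epsilon^2).$$
This is below $1$ for small $\epsilon$. Lemma 4.2 yields
$$E(\Phi)\ge1-2w_1.\tag{8}$$

**Upper bound.** Put $w=1/K\le1/3$, $\mu=1-2w$ and $q_0=\mu/(1-w)$. For $\kappa\ge K-1$, set $q=q_0+1/\kappa\le1$. We verify (3). By homogeneity take $M=1$, so that the numbers $t_k=x_k^{1/3}$ have mean $1$.

**Step 1: Reduction to one variable.** Fix $i$, and replace all $t_k$ with $k\ne i$ by their mean $\bar t$. This preserves $M$ and $x_i$. The new geometric and arithmetic means of $x$ satisfy $G_2\ge G$ and $A_2\le A$. Put
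$$u=t_i/\bar t,\qquad D_1=wu+1-w,\qquad D_2=(1-w)u^2+w,$$
and $z=\log(x_i/G_2)=3(1-w)\log u$. Then
$$\ell_{q_0}(z)-x_i+A_2=(1-w)f(u),\qquad f(u)=\frac{u^{3\mu}-1}\mu-\frac{u^3-1}{D_1^3}.$$

**Step 2: $f\ge0$.** We have $f(1)=0$ and $f'(u)=3u^{3\mu-1}-3D_2/D_1^4$. So $f'$ has the sign of
$$h(u)=(3\mu-1)\log u+4\log D_1-\log D_2.$$
Here $h(1)=0$, and since $w\le1/3$,
$$uh'(u)=2w\Big(\frac{2u}{D_1}+\frac1{D_2}-3\Big)=\frac{2w(1-w)(u-1)^2\big((2-3w)u+1-3w\big)}{D_1D_2}\ge0.$$
Thus $f$ is minimized at $u=1$.

**Step 3: A margin.** We have
$$\ell_q(z)-\ell_{q_0}(z)=\int_{q_0}^q\!\int_0^zte^{vt}\,dt\,dv\ge\frac{\min(z^2,1)}{2e\kappa}.$$
As a function of $z$, the quantity $A_2=(wu^3+1-w)/D_1^3$ is smooth and bounded, with minimum $1$ at $z=0$. Hence $c_K(A_2-1)\le\min(z^2,1)/(2e)$ for some $c_K\in(0,1]$. Since $\ell_q$ is increasing, Steps 1 and 2 give
$$\ell_q\Big(\log\frac{x_i}G\Big)-x_i+A\ge A-A_2+\frac{c_K}\kappa(A_2-1)\ge\frac{c_K}\kappa(A-1).$$

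**Step 4: The right side of (3).** Let $V=\frac1K\sum_k(t_k-1)^2$. Then
$$A-1=\frac1K\sum_k(t_k-1)^2(t_k+2)\ge2V.$$
We use $\phi(t)\le(t-1)^2(1+|\log t|)$, which follows from Taylor's theorem for $t\ge1$ and from the power series in $1-t$ for $t<1$. As $|\log t_k|\le2\kappa/3$,
$$\log\frac1G=\frac3K\sum_k\phi(t_k)\le(3+2\kappa)V.$$
So $\log(1/G)-1+A\le(3+\kappa)(A-1)$, and (3) holds with $\varepsilon=c_K/(\kappa(3+\kappa))$.

Since $q_0(1-1/K)=1-2/K$, Lemma 4.3 gives the claimed bound. The rule is consistent by Lemma 4.4. ∎

## C Proofs for Unequal Weights, Local Steps and Standard Rules

### C.1 Theorem 5.1 (Half-Weight Threshold)

Put $\mu=1-2w$, $\ell=\ell_\mu$ and $\Lambda(z)=\int_0^z\ell$. Then $\mu\Lambda(z)=\ell(z)-z$, and
$$\ell(x+z)=\ell(x)+e^{\mu x}\ell(z),\qquad\Lambda(x+z)=\Lambda(x)+\Lambda(z)+\ell(x)\ell(z).\tag{9}$$

**The cost of one step of the leader rule.** Write $g=e^D\prod_{k\ge2}p_k^{w_k/(1-w)}$, where $D\ge0$, and let $z=\log(p_1/g)$. By construction,
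$$\mathbb E\ell(z)=\frac1Z\sum_a\big(p_1(a)-g(a)\big)=0.$$
Let $B(z)=\ell(z)/(e^z-1)$, so that $g/M=B$ and $p_1/M=e^zB=B+\ell$. For $z\ne0$, differentiation gives $(\log B)'=(1-B-2w\ell)/\ell$, and hence
$$\big(w^2\Lambda-\phi(B)\big)'=\frac{(1-B-w\ell)^2}\ell.$$
The denominator has the sign of $z$, and $w^2\Lambda-\phi(B)$ vanishes at $0$. Therefore $\phi(B)\le w^2\Lambda$.

Since $\mathbb EB=1/Z$, we have $\mathrm{KL}(\Phi(p)\|g)=\log\mathbb EB-\mathbb E\log B\le\mathbb E\phi(B)$. In the same way,
$$\mathrm{KL}(\Phi(p)\|p_1)\le\mathbb E\phi(e^zB)=\mathbb E[\phi(B)+\mu\Lambda].$$
Consequently,
$$c(p)=w\,\mathrm{KL}(\Phi(p)\|p_1)+(1-w)\big(\mathrm{KL}(\Phi(p)\|g)+D\big)\le w(1-w)\mathbb E\Lambda(z)+(1-w)D.\tag{10}$$

**Upper bounds.** The quantity
$$X=\kappa+Y_1-\sum_{k\ge2}\frac{w_kY_k}{1-w}$$
stays in $[0,2\kappa]$ and changes by $D+z$ at each step. Let $F=w(1-w)\Lambda+(1-w)\ell$. On $[0,\infty)$ we have $F'=(1-w)(1+(1-w)\ell)\ge1-w$. By (9) and (10),
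$$\mathbb EF(X+D+z)=F(X+D)+w(1-w)\mathbb E\Lambda(z)\ge F(X)+c(p).$$
Summing along the response gives $\mathcal L_\Phi(\kappa)\le F(2\kappa)$. There are three cases.

- If $\mu>0$, then $F(2\kappa)=O(e^{2\mu\kappa})$.
- If $\mu=0$, then $F(2\kappa)=\kappa^2/2+\kappa$.
- If $\mu<0$, then $\Lambda(x)=(x-\ell(x))/|\mu|$ and $w\ge|\mu|$. So $F(2\kappa)\le2w(1-w)\kappa/|\mu|$.

For two equally weighted clients, $D=0$ and $Y_1-Y_2$ is a martingale in $[-\kappa,\kappa]$. Inequality (10) reads $c(p)\le\mathbb Ez^2/8$, so $P(\pi^\Phi)\le\kappa^2/8$.

**Lower bounds.** The case $w<1/2$ is (8). For the other cases, use the profiles $p^{v}$ and $p^{-v}$ with $v=(1,-1,\dots,-1)$, and keep $Y_2=\dots=Y_K$. Then $\Delta=Y_1-Y_2$ moves by $\pm h$, where $h=\log\frac{1+\epsilon}{1-\epsilon}\sim2\epsilon$. End the response when $|\Delta|>\kappa-h$ or at depth $n$, and let $N$ be its length. By Lemma 4.1, this defines an instance of strength $\kappa$.

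*Case $w=1/2$.* Fix $\kappa$ and start at $\Delta=0$. At each state, choose the profile that minimizes $\Delta$ times the expected step. For a consistent rule, (6) makes this product $o(\epsilon^2)$, uniformly over states. For an anonymous rule with $K=2$, the two expected steps are opposite, so the product is at most zero. In both cases,
$$\mathbb E\Delta(y)^2\le(4+o(1))\epsilon^2\,\mathbb EN.$$
As $n\to\infty$, either $\mathbb EN\to\infty$ or the probability of reaching depth $n$ tends to zero. Hence $\lim_n\mathbb EN\ge(\kappa-h)^2/((4+o(1))\epsilon^2)$. Each step has $c\ge-\frac12\log(1-\epsilon^2)\ge\epsilon^2/2$. Letting $\epsilon\to0$ in (2) gives $\mathcal L_\Phi(\kappa)\ge\kappa^2/8-2\kappa$.

*Case $w>1/2$.* Use $p^v$ everywhere. By (6), the expected step $d$ and the cost $c$ satisfy
$$d\sim2(2w-1)\epsilon^2,\qquad c\sim2w(1-w)\epsilon^2\qquad(\epsilon\to0).$$
Fix $\epsilon$ small enough that $d>0$, and start at $\Delta=-\kappa+\sqrt\kappa$. As $\kappa\to\infty$, the untruncated walk exits at the upper end with probability tending to one. For sufficiently large $n$, Wald's identity gives
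$$P(\pi^\Phi)=c\,\mathbb EN=\frac cd\big(2\kappa-o(\kappa)\big).$$
The all-minus response has length $O(\sqrt\kappa)$, and so has probability $e^{-O(\sqrt\kappa)}$ under every client. The logarithmic term in (2) is thus at least $-O(\sqrt\kappa)$. Hence $\liminf_{\kappa\to\infty}\mathcal L_\Phi(\kappa)/\kappa\ge2c/d$. Let $\epsilon\to0$. ∎

### C.2 Theorem 5.2 (Finite Local Training)

**(a)** Choose an instance of strength $\alpha\kappa$ whose merged policy $\pi$ and centralized optimum $q^*$ satisfy $\mathrm{KL}(\pi\|q^*)\ge L$. Denote its reference by $\pi'_{\rm ref}$, its rewards by $R'_k$ and its client optima by $q_k$. Define a new instance by
$$\pi_{\rm ref}=\pi,\qquad R_k=\frac1\alpha\Big(R'_k+\beta\log\frac{\pi'_{\rm ref}}\pi\Big).$$
The logarithmic term is common to all clients and is placed in $R^0$, so the new instance has strength $\kappa$. Its client optima are $\pi_k\propto\pi(q_k/\pi)^{1/\alpha}$.

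By (1), local training from $\pi$ returns $q_k$. Thus $\pi^{(t)}=\pi$ for every $t$. Also $\pi^*\propto\pi(q^*/\pi)^{1/\alpha}$, so Jensen's inequality gives
$$\mathrm{KL}(\pi\|\pi^*)=\frac1\alpha\mathrm{KL}(\pi\|q^*)+\log\mathbb E_\pi(q^*/\pi)^{1/\alpha}\ge\frac L\alpha.$$

**(b)** By (1), the policies $q_k$ of round $t$ are the client optima of an instance of strength $\alpha\kappa$. Hence (2) gives
$$\sum_kw_k\mathrm{KL}(\pi^{(t+1)}\|q_k)\le\mathcal L_\Phi(\alpha\kappa)+2\alpha\kappa.$$
Equation (1) also gives a constant $C_t$ such that, for every policy $\pi$,
$$\sum_kw_k\mathrm{KL}(\pi\|q_k)=(1-\alpha)\mathrm{KL}(\pi\|\pi^{(t)})+\alpha\,\mathrm{KL}(\pi\|\pi^*)+C_t.$$
Multiplying (4) along a response gives $\pi^{(t+1)}\ge\prod_kq_k^{w_k}$. At $\pi=\pi^*$, the left side is therefore at least $\mathrm{KL}(\pi^*\|\pi^{(t+1)})$. Evaluate the identity at $\pi^*$ and at $\pi^{(t+1)}$, and eliminate $C_t$:
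$$\alpha\,\mathrm{KL}(\pi^{(t+1)}\|\pi^*)\le\mathcal L_\Phi(\alpha\kappa)+2\alpha\kappa+(1-\alpha)\mathrm{KL}(\pi^*\|\pi^{(t)})-\mathrm{KL}(\pi^*\|\pi^{(t+1)}).$$
Sum over $t=0,\dots,T-1$ and multiply by $\beta/(\alpha T)$. ∎

### C.3 Proposition 6.1 (Standard Rules)

We apply Lemma 4.2, with $\xi_i$ the largest coordinate of $\xi$.

For FedAvg, take $0<\nu<1-w_1$. Give client $i$ the distribution $(\frac12,\frac12)$ and every other client $(\epsilon,1-\epsilon)$. The first action has merged probability $O(\epsilon^{1-w_i})$. Since $\xi_i<1-w_i$, as $\epsilon\to0$,
$$\Gamma_p(\xi)=O(\epsilon^{1-w_i-\xi_i})+(1-o(1))(2-2\epsilon)^{-\xi_i}\to2^{-\xi_i}<1.$$

For a rule that follows $K-1$ agreeing clients, take $0<\nu<1$ and the profile $p^{e_i}$. The merged distribution is uniform, so strict concavity gives
$$\Gamma_p(\xi)=\tfrac12\big((1+\epsilon)^{\xi_i}+(1-\epsilon)^{\xi_i}\big)<1.\qquad∎$$
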